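# How many entries are needed to recover a perturbed Cauchy matrix?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A real $n\times n$ Cauchy matrix is determined by $2n-1$ of its entries. How many must be read if each entry has a relative error of at most $\delta$? Let $\kappa$ bound the ratio between the largest and the smallest modulus of the entries. For fixed $\theta\ge2$, large $n$ and small $\delta$, we prove that the best worst-case relative error attainable from $\theta n$ entries is of order $\min\{1,\delta+\kappa\delta^{\lfloor\theta/2\rfloor}\}$, in both the Frobenius and the maximum norm. The lower bound holds for all adaptive randomized algorithms. Thus the a priori estimate $O(\kappa\delta)$ of Boito, Fasino and Meini is optimal for $2\le\theta<4$ when $\kappa\delta$ is small, while $4n-2$ entries already give $O(\delta+\kappa\delta^2)$. For small $\delta$, the number of entries needed for an error of at most $110\delta$ is of order $n\min\{\log n,\,1+\log\kappa/\log(1/\delta)\}$.

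## 1. Introduction

A Cauchy matrix has entries $C_{ij}=1/(x_i-y_j)$. Fast algorithms for such matrices work with the points $x_i$ and $y_j$, so these must be recovered first when only approximate entries are available.

Liesen and Luce [7] gave two algorithms for this task. Algorithm 1 uses the first row and column of the data matrix $A$, and Algorithm 2 solves a least squares problem involving all its entries. Boito, Fasino and Meini [3], whose numbering we follow, placed both in a family of projection methods, Algorithm 3, and proved a priori error bounds. If the entries have relative errors of size $\delta$, the bounds for Algorithms 1 and 2 are of order $\kappa\delta$, where $\kappa=\max|C_{ij}|/\min|C_{ij}|$. The same authors proposed a displacement-based Algorithm 4, which reads all entries, costs $O(n^3)$ operations, and is usually much more accurate in their experiments.

These results raise the question of how much accuracy each additional entry can buy. We determine this trade-off for worst-case perturbations of real Cauchy matrices. For fixed $\theta\geq 2$, large $n$ and small $\delta$, the optimal error from $\theta n$ entries has order

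$$\min\{1,\ \delta+\kappa\delta^{\,t}\},\qquad t=\lfloor\theta/2\rfloor .$$

The error therefore falls in steps. Reading $3.99n$ entries improves on Algorithm 1 by at most a constant factor when $\kappa\delta$ is small, but reading $4n$ entries multiplies the term $\kappa\delta$ by $O(\delta)$. If nothing is known about $\kappa$, then order $n\log n$ entries are necessary and sufficient for an error $O(\delta)$. In particular, the linear complexity of exact recovery is lost under arbitrarily small perturbations.

Our proofs borrow three ideas from other areas. Hiding a string in each point, so that a query reveals only the first disagreement between two strings, is a device from lower bounds for tree reconstruction [2, 6]. Here a query also returns a signed real number, and we must account for its information precisely enough to locate the steps. The second idea is the theorem of Fung and Tóth [4] that two-coloured points on a line have a bichromatic spanning tree of stretch 7. The third is the variant of quicksort for matching nuts and bolts, see [1]. We know of no earlier lower bound on the number of entries for Cauchy recovery beyond the count of parameters.

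Section 2 defines the problem and shows that no fixed choice of parameters in Algorithm 3 removes the factor $\kappa$. Section 3 proves the general lower bound. Section 4 presents two algorithms that match it, and Section 5 combines these results. The Appendix takes up a question in [3, Remark 3.10] on matrix-vector products. It shows that, if the signs of the entries are known and preserved, two products give an error bound independent of $\kappa$.

### 1.1. Notation

The symbol $\|\cdot\|_\star$ stands for either the Frobenius norm $\|\cdot\|_{\mathrm F}$ or the entrywise maximum norm $\|\cdot\|_{\max}$. We write $\mathbf 1$ for the all-ones vector and $X^{[-1]}$ for the entrywise reciprocal of $X$. All matrices are real and $n\ge2$. Operation counts refer to exact arithmetic, with rounding to an integer counted as one operation.

## 2. Preliminaries on recovery from few entries

Vectors $x,y\in\mathbb R^n$ are *Cauchy points* if $x_i\ne y_j$ for all $i,j$. We then write $C=\mathrm{Cauchy}(x,y)$. The matrix $D=C^{[-1]}$ belongs to the $(2n-1)$-dimensional space

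$$\mathcal D=\{x\mathbf 1^T-\mathbf 1y^T:\ x,y\in\mathbb R^n\},$$

and $x,y$ are called *generators* of $x\mathbf 1^T-\mathbf 1y^T$. The *dynamic range* of $C$ is $\kappa(C)=\|C\|_{\max}\|D\|_{\max}$.

Let $0<\delta\le1/2$. We call $A$ a *$\delta$-perturbation* of $C$ if $|A_{ij}-C_{ij}|\le\delta|C_{ij}|$ for all $i,j$. This is the hypothesis of [3, Theorem 2.1]. With $Z=A^{[-1]}$, it is equivalent to

$$|D_{ij}-Z_{ij}|\le\delta|Z_{ij}|\qquad\text{for all } i,j. \tag{1}$$

An *algorithm with budget $q$* reads at most $q$ entries of $A$ and returns a matrix $\widehat C$. It may choose the entries adaptively and at random. It knows $n$, $\delta$ and a bound $\kappa\ge1$, its running time is unrestricted, and $\widehat C$ need not be Cauchy. It *attains accuracy $\varepsilon$* if

$$\|\widehat C-C\|_\star\le\varepsilon\|C\|_\star \tag{2}$$

holds with probability at least $2/3$, for every Cauchy matrix $C$ with $\kappa(C)\le\kappa$ and every $\delta$-perturbation $A$ of $C$. Let $e_\star(q)$ be the infimum of the attainable accuracies. It also depends on $n,\delta,\kappa$. Returning the zero matrix shows that $e_\star(q)\le1$.

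We use the usual averaging argument: if an algorithm attains accuracy $\varepsilon$, then for any finite family of inputs its random choices can be fixed so that (2) holds on at least $2/3$ of the family.

**Lemma 2.1.** *For every $q$ we have $e_\star(q)\ge\delta$. If $q\le n/2$, then $e_\star(q)\ge1/2$.*

*Proof.* The matrix $A=\mathbf 1\mathbf 1^T$ is a $\delta$-perturbation of both Cauchy matrices $C_\pm=A/(1\pm\delta)$. Since $\|C_+-C_-\|_\star=\delta(\|C_+\|_\star+\|C_-\|_\star)$, no output satisfies (2) for both when $\varepsilon<\delta$.

For the second claim, take $x=0$, $y\in\{-1,1\}^n$ and $A=C$. For a deterministic algorithm, changing the signs of all unread columns pairs each input $C$ with an input $C'$ giving the same output. We have $\|C-C'\|_\star\ge\sqrt2\,\|C\|_\star=\sqrt2\,\|C'\|_\star$. Hence (2) holds with $\varepsilon=1/2$ on at most half of the inputs. ∎

Algorithm 3 takes vectors $v,w$ with $\mathbf 1^Tv=\mathbf 1^Tw=1$ and computes generators of

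$$\widehat D=Z-(I-\mathbf 1v^T)Z(I-\mathbf 1w^T)^T.$$

Algorithms 1 and 2 are the cases $v=w=e_1$ and $v=w=\mathbf 1/n$. For these, if $\widehat C=\widehat D^{[-1]}$ exists, then [3, Theorem 3.5] gives

$$\frac{\|A-\widehat C\|_\star}{\|\widehat C\|_\star}\le4\|A\|_{\max}\|Z-D\|_{\max}\le4\,\frac{1+\delta}{1-\delta}\,\kappa\delta .$$

The factor $\kappa$ is present throughout the family, even when all $n^2$ entries are used.

**Proposition 2.2.** *For any fixed $v,w$ as above, there are a Cauchy matrix $C$ with $\kappa(C)=\kappa$ and a $\delta$-perturbation on which Algorithm 3 either fails to return Cauchy points or has $\|\widehat C-C\|_\star\ge\frac1{15}\min\{1,\kappa\delta\}\|C\|_\star$.*

*Proof.* Let $S$ and $S'$ index the $\lfloor n/2\rfloor$ smallest entries of $v$ and $w$, respectively. The sums $v(S)$ and $w(S')$ of these entries are at most $1/2$. Put $D_{ij}=1$ for $j\in S'$ and $D_{ij}=\kappa$ otherwise. Obtain $Z$ by adding $\kappa\delta$ to the entries with $i\in S$ and $j\notin S'$. Then (1) holds, and on $S\times S'$ we have

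$$\widehat D_{ij}=1+\kappa\delta(1-v(S))(1-w(S'))\ge1+\kappa\delta/4.$$

So at least $n^2/9$ entries of $\widehat C$ have error at least $\kappa\delta/(4+\kappa\delta)$, while $\|C\|_{\max}=1$ and $\|C\|_{\mathrm F}\le n$. ∎

## 3. A lower bound for all recovery algorithms

In the next theorem, the factor $(b-2)/(b+1)$ tends to 1 as $b$ grows. This will locate the steps of the error.

**Theorem 3.1.** *Let $t\ge1$ and $b\ge4$ be integers, and let $B=2^b$. Suppose that $n\ge B^{t+1}$, $0<\delta\le1/2$ and $\kappa\ge1$. If*

$$q\le2(t+1)n\,\frac{b-2}{b+1},$$

*then*

$$e_\star(q)\ge\frac1{4B^4}\min\Big\{1,\ \kappa\Big(\frac{\delta}{2B}\Big)^t\Big\}.$$

We shall store $t+1$ digits in each of the $2n$ points. A perturbed entry will reveal about one digit's worth of information, while an accurate output will require nearly all the digits. Set

$$\lambda=\frac{2B}{\delta},\qquad \sigma=\min\Big\{\frac1{2B},\frac{\kappa}{4B\lambda^t}\Big\},\qquad\varepsilon=\frac{\sigma}{B^3}.$$

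It suffices to show that accuracy $\varepsilon$ is not attainable. If $\sigma\lambda<2$, then $\varepsilon<\delta$ and Lemma 2.1 applies. We therefore assume that $\sigma\lambda\ge2$ for the rest of this section.

For digits $a_{i\ell},c_{j\ell}\in\{0,\dots,B-1\}$, define

$$x_i=1+\sigma\sum_{\ell=0}^ta_{i\ell}\lambda^\ell,\qquad y_j=\sigma\sum_{\ell=0}^tc_{j\ell}\lambda^\ell .$$

The *level* of a pair $(i,j)$ is the largest $\ell$ with $a_{i\ell}\ne c_{j\ell}$, or zero if there is none. The perturbation discards the digits below this level: we put $A=Z^{[-1]}$, where

$$Z_{ij}=1+\sigma(a_{i\ell}-c_{j\ell})\lambda^\ell\qquad\text{if $(i,j)$ has level }\ell. \tag{3}$$

**Lemma 3.2.** *For every choice of digits, $x,y$ are Cauchy points, $A$ is a $\delta$-perturbation of $C=\mathrm{Cauchy}(x,y)$, $\|C\|_{\max}\le2$, and $\kappa(C)\le\kappa$. Moreover, $1/2\le D_{ij}\le3/2$ at level zero, and $|D_{ij}|\ge\lambda^{\ell-1}/2$ at level $\ell\ge1$.*

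*Proof.* At level zero, $D_{ij}=Z_{ij}$ and $|D_{ij}-1|\le\sigma B\le1/2$. At level $\ell\ge1$ we have $\sigma\lambda^\ell\ge2$, so $|Z_{ij}|\ge\sigma\lambda^\ell/2$. Since $\lambda\ge B$,

$$|D_{ij}-Z_{ij}|\le\sigma(B-1)\frac{\lambda^\ell-1}{\lambda-1}\le\sigma B\lambda^{\ell-1}=\frac{\delta\sigma\lambda^\ell}2\le\delta|Z_{ij}|. \tag{4}$$

Thus (1) holds and $|D_{ij}|\ge|Z_{ij}|/2\ge\lambda^{\ell-1}/2$. Finally, $\|D\|_{\max}\le1+\sigma B\lambda^t\le2\sigma B\lambda^t$, so $\kappa(C)\le4\sigma B\lambda^t\le\kappa$. ∎

The *cell* of a row or column is its string of digits in positions $1,\dots,t$. There are $B^t$ cells. Let

$$p=\lfloor n/B^{t+1}\rfloor\ge n/(2B^{t+1}).$$

To each cell we assign $p$ rows and $p$ columns, and we set their digits in position zero to 0. We call these indices *anchors*. The remaining $N=2(n-pB^t)$ indices are *free*, and

$$2n(1-1/B)\le N\le2n-2.$$

Let $\mathcal F$ be the family of the $B^{(t+1)N}$ inputs obtained by choosing the digits of the free indices arbitrarily. We first bound the number of outputs an algorithm can produce on this family.

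**Lemma 3.3.** *A deterministic algorithm with budget $q$ has at most $2^{2n(t+1)}(2B)^q$ different outputs on $\mathcal F$.*

*Proof.* We encode a run by a list of integers. Keep graphs $G_0,\dots,G_t$ on the $2n$ row and column indices, initially without edges. When entry $(i,j)$ is read, inspect the differences $a_{i\ell}-c_{j\ell}$ for $\ell=t,t-1,\dots,0$, stopping after the first nonzero one. For each inspected $\ell$, do the following.

- If $i$ and $j$ are not connected in $G_\ell$, add the edge $(i,j)$ to $G_\ell$ and append the difference to the list.
- If they are connected, append nothing. The difference is then the alternating sum of the values already recorded along a path in $G_\ell$.

By (3), the list allows us to replay the run, so it determines the output.

Each $G_\ell$ is a forest, so the list has fewer than $2n(t+1)$ terms. Pad it with zeros to that length. Each entry read contributes at most one nonzero term. There are at most $2^{2n(t+1)}$ choices for the positions of the nonzero terms, and at most $(2B)^q$ choices for their values. ∎

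Next we show that one output can be accurate for only a few inputs. Call a member of $\mathcal F$ *typical* if $\|C\|_{\mathrm F}^2\le36n^2B^{1-t}$.

**Lemma 3.4.** *At least $5/6$ of the members of $\mathcal F$ are typical. A fixed matrix $\widehat C$ satisfies (2), with $\varepsilon=\sigma/B^3$, for at most $2^NB^{(t+1)n/B}$ typical members.*

*Proof.* Choose a member of $\mathcal F$ and a pair $(i,j)$ uniformly at random. The cells of $i$ and $j$ are independent and uniform, so the level is at most $\ell$ with probability $B^{\ell-t}$. By Lemma 3.2 and $\lambda\ge4B$,

$$\mathbb E\,C_{ij}^2\le4B^{-t}\Big(1+\sum_{\ell\ge1}B^\ell\lambda^{2-2\ell}\Big)\le4B^{-t}(B+2)\le6B^{1-t}.$$

Markov's inequality gives the first claim.

Suppose that two members $C,C'$ have different digit strings at a free row $i$. Then $|x_i-x_i'|\ge\sigma$. Indeed, this is clear if only digit zero differs. If the highest differing position is $\ell\ge1$, the estimate in (4) gives $|x_i-x_i'|\ge(1-\delta/2)\sigma\lambda^\ell\ge\sigma$.

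Let $j$ be one of the $p$ anchor columns in the cell that row $i$ has in $C$. Then $1/2\le D_{ij}\le3/2$, and $\tau=|D_{ij}-D'_{ij}|\ge\sigma$. Hence

$$|C_{ij}-C'_{ij}|\ge\frac{\tau}{\frac32(\frac32+\tau)}\ge\frac\sigma3 .$$

The same holds for a free column and the anchor rows in its cell. Different free indices give disjoint sets of entries. Thus, if the members differ at $k\ge1$ free indices,

$$\|C-C'\|_{\max}\ge\sigma/3,\qquad\|C-C'\|_{\mathrm F}^2\ge kp\sigma^2/9. \tag{5}$$

Now let both members be typical and satisfy (2) with the same $\widehat C$. In the maximum norm, $\|C-C'\|_{\max}\le4\varepsilon<\sigma/3$, so the members coincide. In the Frobenius norm, $\|C-C'\|_{\mathrm F}^2\le144\varepsilon^2n^2B^{1-t}$. By (5) and $B\ge16$,

$$k\le\frac{1296\,n^2B^{1-t}}{B^6p}\le\frac{2592\,n}{B^4}\le\frac nB .$$

At most $2^NB^{(t+1)n/B}$ members differ from a given one at no more than $n/B$ indices. ∎

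*Proof of Theorem 3.1.* Suppose that accuracy $\varepsilon$ is attained with budget $q$. Fix the random choices so that (2) holds on at least $2/3$ of $\mathcal F$. Then at least half of the members are typical and satisfy (2). Lemmas 3.3 and 3.4 give

$$\tfrac12B^{(t+1)N}\le2^{2n(t+1)}(2B)^q\cdot2^NB^{(t+1)n/B}.$$

Take binary logarithms, and use $N\ge2n(1-1/B)$ and $N+1\le(t+1)n$. Since $3b/B<1$, we obtain

$$(b+1)q\ge(t+1)n\Big(2b-3-\frac{3b}B\Big)>2(t+1)n(b-2).$$

This contradicts the hypothesis on $q$. ∎

## 4. Two algorithms that match the lower bound

Both algorithms in this section compute generators, and we bound their errors entrywise. An entrywise relative bound implies the same bound in (2), in either norm.

### 4.1. Refinement on spanning trees

Regard the positions $(i,j)$ as the edges of the complete bipartite graph on rows and columns. For a spanning tree $T$, exactly one matrix $X\in\mathcal D$ agrees with $Z$ on $T$. Its generators are found in $O(n)$ operations by traversing the tree.

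Each entry of a matrix in $\mathcal D$ is the alternating sum of its entries along the path $T(i,j)$ from row $i$ to column $j$. Applying this to $X-D$ and using (1) gives

$$|X_{ij}-D_{ij}|\le\delta\sum_{e\in T(i,j)}|Z_e|. \tag{6}$$

Algorithm 1 uses the tree formed by the first row and column. To do better we need a tree with short paths. The following lemma is due to Fung and Tóth [4, Proposition 3]. We include a proof that allows repeated points.

**Lemma 4.1.** *Let $x,y$ be Cauchy points, and give edge $(i,j)$ the length $|x_i-y_j|$. In $O(n\log n)$ operations one can find a spanning tree in which every path $T(i,j)$ has length at most $7|x_i-y_j|$.*

*Proof.* Sort the $2n$ points, breaking ties arbitrarily, and divide them into maximal runs of $x$-points or of $y$-points. For a point $z$, let $z^-$ be the last point of the preceding run and $z^+$ the first point of the following run, when these exist.

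For each pair of consecutive points $z,z'$ select one edge. If they lie in different runs, select $\{z,z'\}$. Otherwise select the shorter of the available edges $\{z^-,z'\}$ and $\{z,z^+\}$, preferring the first in a tie. We claim that distances in the resulting graph satisfy

$$\operatorname{dist}(z,z^\pm)\le3|z-z^\pm|. \tag{7}$$

In the first and last runs the required edges are present. Consider another run $z_1,\dots,z_k$, with neighbours $z^-$ and $z^+$. By monotonicity there is an index $m$ such that $z_{s+1}-z^-\le z^+-z_s$ holds for $1\le s<m$ and fails for $m\le s<k$. Thus $z_1,\dots,z_m$ are joined to $z^-$, and $z_m,\dots,z_k$ are joined to $z^+$. For $s<m$, the path $z_s,z^-,z_m,z^+$ has length

$$2(z_s-z^-)+(z^+-z_s)\le3(z^+-z_s).$$

The case $s>m$ is symmetric, which proves (7).

Now let $z<z'$ be points of different kinds, and let $f$ be the first point in the run of $z'$. Applying (7) along $z,z^+,z^{++},\dots$ gives $\operatorname{dist}(z,f)\le3(f-z)$. Continuing through $f^-$ and using $z\le f^-<f\le z'$, we get

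$$\operatorname{dist}(z,z')\le3(f-z)+(f-f^-)+3(z'-f^-)\le7(z'-z).$$

The graph is connected and has at most $2n-1$ edges, so it is a tree. ∎

The true points are unknown, so we apply the lemma to approximations. These may contain spuriously short edges, and a path could accumulate many of them. We prevent this by rounding the two kinds of points to staggered grids, whose spacing is the current uncertainty.

> **Algorithm A. Recovery in $t$ passes**
>
> *Input:* access to $A$, the noise bound $\delta$, an integer $t\ge1$.
> *Output:* generators of $D^{(t)}\in\mathcal D$.
>
> 1. Let $T_1$ consist of the first row and column. Compute generators of the matrix $D^{(1)}\in\mathcal D$ that agrees with $Z$ on $T_1$. Set $r_1=3\delta\max_{e\in T_1}|Z_e|$.
> 2. For $s=1,\dots,t-1$:
>    - Round the row generators of $D^{(s)}$ to nearest points $\tilde x_i\in r_s\mathbb Z$, and its column generators to nearest points $\tilde y_j\in r_s(\mathbb Z+\frac12)$.
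>    - Build the tree $T_{s+1}$ of Lemma 4.1 for $\tilde x,\tilde y$.
>    - Read $A$ on $T_{s+1}$. Compute generators of the matrix $D^{(s+1)}\in\mathcal D$ that agrees with $Z$ there.
>    - Set $r_{s+1}=100\delta\,r_s$.

**Theorem 4.2.** *Let $A$ be a $\delta$-perturbation of a Cauchy matrix $C$, with $0<\delta\le1/400$ and $\kappa(C)\le\kappa$. Put*

$$\varepsilon_t=100\delta+4\kappa\delta(100\delta)^{t-1}.$$

*Algorithm A reads at most $t(2n-1)$ entries and takes $O(tn\log n)$ operations. If $\varepsilon_t<1$, it returns Cauchy points, and their Cauchy matrix satisfies*

$$|\widehat C_{ij}-C_{ij}|\le\frac{\varepsilon_t}{1-\varepsilon_t}|C_{ij}|\qquad\text{for all }i,j.$$

*Proof.* The counts follow from Lemma 4.1. We prove by induction that

$$|D^{(s)}_{ij}-D_{ij}|\le100\delta|D_{ij}|+r_s. \tag{8}$$

For $s=1$ this follows from (6), because the paths in $T_1$ have at most three edges.

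Assume (8), and put $\widetilde D_{ij}=\tilde x_i-\tilde y_j$. For every position $e$,

$$|\widetilde D_e|\ge r_s/2,\qquad|\widetilde D_e-D_e|\le|D_e|/4+2r_s.$$

In particular, $\tilde x,\tilde y$ are Cauchy points. Moreover, $\frac34|D_e|\le|\widetilde D_e|+2r_s\le5|\widetilde D_e|$, and so $|Z_e|\le|D_e|/(1-\delta)\le7|\widetilde D_e|$. By (6) and Lemma 4.1,

$$|D^{(s+1)}_{ij}-D_{ij}|\le49\delta|\widetilde D_{ij}|\le49\delta\Big(\frac54|D_{ij}|+2r_s\Big)\le100\delta|D_{ij}|+r_{s+1}.$$

This proves (8).

Finally, $r_1\le4\delta\|D\|_{\max}\le4\kappa\delta|D_{ij}|$ for all $i,j$. Hence $|D^{(t)}_{ij}-D_{ij}|\le\varepsilon_t|D_{ij}|$, and taking reciprocals gives the claim. ∎

### 4.2. Removing the dependence on the dynamic range

Algorithm 1 rests on the identity $D_{ij}=D_{ik}-D_{pk}+D_{pj}$ with $p=k=1$. If $y_k$ is nearest to $x_p$, there is little cancellation in this identity whenever $x_i$ and $y_j$ lie on opposite sides of $x_p$. The pairs on the same side can be treated recursively.

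> **Algorithm B. Recovery with random pivots**
>
> *Input:* access to $A$, the noise bound $\delta$.
> *Output:* generators $\hat x,\hat y$.
>
> Call Split on the sets of all rows and all columns. Then return any $\hat x,\hat y$ such that $|\hat x_i-\hat y_j-Z_{ij}|\le\delta|Z_{ij}|$ at every position that was read.
>
> Split$(I,J)$:
>
> 1. If $I$ or $J$ is empty, stop. Otherwise choose a pivot uniformly among the $|I|+|J|$ indices. The steps below assume that it is a row $p$. For a column, apply them to $-A^T$ with the roles of $I$ and $J$ exchanged.
> 2. Read $A_{pj}$ for $j\in J$. Choose $k\in J$ minimizing $|Z_{pk}|$, and put $d=|Z_{pk}|$.
> 3. Read $A_{ik}$ for $i\in I$, and put $\xi_i=Z_{ik}-Z_{pk}$.
> 4. Put $I_\pm=\{i\in I:\pm\xi_i>d/10\}$ and $J_\pm=\{j\in J:\pm Z_{pj}<0\}$.
> 5. Call Split$(I_+,J_+)$ and Split$(I_-,J_-)$.

**Theorem 4.3.** *Let $A$ be a $\delta$-perturbation of any Cauchy matrix $C$, with $0<\delta\le1/28$. Algorithm B always returns Cauchy points, and $|\widehat C_{ij}-C_{ij}|\le8\delta|C_{ij}|$ for all $i,j$. In expectation it reads at most $4n\ln(2n)$ entries and takes $O(n^2\log n)$ operations.*

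*Proof.* The final inequalities are feasible, since the true points satisfy them. As $-A^T$ is a $\delta$-perturbation of $\mathrm{Cauchy}(y,x)$, it suffices to discuss row pivots.

Fix $(i,j)$ and consider the last call containing both indices. Put

$$W=Z_{ik}-Z_{pk}+Z_{pj}=\xi_i+Z_{pj}.$$

Either $|\xi_i|\le d/10\le|Z_{pj}|/10$, or $\xi_i$ and $Z_{pj}$ have the same sign. In both cases,

$$|Z_{ik}|+|Z_{pk}|+|Z_{pj}|\le|\xi_i|+3|Z_{pj}|\le\tfrac72|W|.$$

All three positions were read. Hence both $x_i-y_j$ and $\hat x_i-\hat y_j$ lie within $\frac72\delta|W|$ of $W\ne0$. It follows that $\hat x_i\ne\hat y_j$ and

$$\frac{|\widehat C_{ij}-C_{ij}|}{|C_{ij}|}\le\frac{7\delta}{1-7\delta/2}\le8\delta.$$

We now count entries. For $i\in I_\pm$, (1) gives

$$|x_i-x_p-\xi_i|\le\delta(|\xi_i|+2d)\le21\delta|\xi_i|<|\xi_i|.$$

Also, $Z_{pj}$ has the sign of $x_p-y_j$. So the points indexed by $I_+$ and $J_+$ lie strictly to the right of the pivot, and those indexed by $I_-$ and $J_-$ lie strictly to its left.

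A call with $m$ indices reads at most $m-1$ entries. If its pivot has rank $s$ among the $m$ points, its subcalls have at most $s-1$ and $m-s$ indices. By induction, the expected total is at most

$$m-1+\frac2m\sum_{s=1}^{m-1}2s\ln s\le2m\ln m.$$

Take $m=2n$. The final inequalities are difference constraints, which the Bellman–Ford algorithm solves in $O(n)$ operations per entry read. ∎

## 5. The optimal trade-off between entries and accuracy

We first consider budgets proportional to $n$.

**Theorem 5.1.** *Fix an integer $t\ge1$ and a number $\theta$ with $2t\le\theta<2t+2$. There are $c>0$ and $n_0$, depending only on $\theta$, with the following property. For all $n\ge n_0$, $0<\delta\le1/400$, $\kappa\ge1$ and $t(2n-1)\le q\le\theta n$,*

$$c\,\min\{1,\delta+\kappa\delta^t\}\le e_\star(q)\le2\cdot100^t\min\{1,\delta+\kappa\delta^t\}.$$

*Proof.* Choose $b\ge4$ with $2(t+1)(b-2)/(b+1)\ge\theta$, and put $B=2^b$ and $n_0=B^{t+1}$. Theorem 3.1 and Lemma 2.1 give the lower bound with $c^{-1}=8B^4(2B)^t$.

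If $\varepsilon_t\le1/2$, Theorem 4.2 gives $e_\star(q)\le2\varepsilon_t$. Together with $e_\star(q)\le1$, this shows that $e_\star(q)\le\min\{1,2\varepsilon_t\}$ in all cases. Finally, $\varepsilon_t\le100^t(\delta+\kappa\delta^t)$. ∎

By Lemma 2.1, no algorithm has error below $\delta$, even if it reads the whole matrix. The next result gives the cost of coming within a fixed factor of that limit, uniformly in $n$, $\kappa$ and small $\delta$.

**Theorem 5.2.** *Let $n\ge2$, $0<\delta\le2^{-25}$ and $\kappa\ge1$. Put $h=1+\log\kappa/\log(1/\delta)$, and let $Q$ be the least budget with $e_\star(Q)\le110\delta$. Then*

$$\tfrac1{16}\,n\min\{h,\log_2n\}\le Q\le17\,n\min\{h,\log_2n\}.$$

*Proof.* Note that $\kappa=\delta^{1-h}$ and $100\delta\le\sqrt\delta$. Run Algorithm A with $t=1+\lceil2(h-1)\rceil\le2h$. Then $\varepsilon_t\le104\delta$, and the error is at most $110\delta$. Hence $Q\le4hn$.

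By Markov's inequality, Algorithm B finishes within $12n\ln(2n)\le17n\log_2n$ entries with probability at least $2/3$. Stopping it at that budget completes the upper bound.

For the lower bound, put $m=\min\{h/2,\log_{16}n\}$. It suffices to prove that $Q\ge mn/4$. If $m<2$, this follows from Lemma 2.1. Otherwise apply Theorem 3.1 with $b=4$ and $t=\lfloor m\rfloor-1$. Since $\kappa(\delta/32)^t\ge\delta^{1-h+2t}\ge1$, we obtain

$$e_\star(q)\ge2^{-18}>110\delta\qquad\text{for } q\le\tfrac45\lfloor m\rfloor n.$$

Thus $Q>\frac45\lfloor m\rfloor n\ge mn/4$. ∎

**Remark 5.3.** Let $n\ge256$, and suppose that no bound on $\kappa$ is given. By Theorem 3.1 with $b=4$, an algorithm with budget at most $\frac45n\lfloor\log_{16}n\rfloor$ has worst-case error at least $2^{-18}$, however small $\delta>0$ is. Its error therefore does not even tend to zero with the noise. We have not optimized the numerical constants, and the best constant in front of $n\log n$ remains open.

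**Example 1.** Let $\delta=10^{-12}$ and $\kappa=10^{12}$. By Proposition 2.2, Algorithms 1, 2 and 3, the last with any fixed $v,w$, each have an input on which they fail or have relative error at least $1/15$. Two passes of Algorithm A read at most $4n-2$ entries. They recover every entry with relative error below $6\cdot10^{-10}$, for every admissible input and every $n$.

## Appendix A. Recovery from row and column sums

Suppose that the signs of the entries of $C$ are known, as in the electrostatic example of [3], and that $A$ can be multiplied by vectors. We consider the Cauchy matrix with those signs that reproduces $A\mathbf 1$ and $A^T\mathbf 1$.

Equations of this type are studied in [5, 9], and the existence and uniqueness argument below is standard. The error estimates in [5], for the positive symmetric analogue, depend on upper and lower bounds for the entries. The estimate here has no such dependence. It rests on a three-point identity, in the spirit of Melnikov's symmetrization of the Cauchy kernel [8]. Write $M=I-\mathbf 1\mathbf 1^T/n$.

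**Lemma A.1.** *Let $x,y$ be Cauchy points and $u,v\in\mathbb R^n$. The matrix $Y_{ij}=(u_i-v_j)/(x_i-y_j)^2$ satisfies*

$$\|Y\|_{\mathrm F}\le\|Y\mathbf 1\|_2+\|MY^T\mathbf 1\|_2 .$$

*Proof.* Since $v_j-v_k=D_{ik}^2Y_{ik}-D_{ij}^2Y_{ij}$ and $y_j-y_k=D_{ik}-D_{ij}$, expansion gives

$$(y_j-y_k)^2Y_{ij}Y_{ik}=(D_{ij}Y_{ij}-D_{ik}Y_{ik})^2+(v_j-v_k)(Y_{ij}-Y_{ik}).$$

Suppose first that all column sums of $Y$ are equal. Summing over $i$ removes the last term. If $y_j\ne y_k$, columns $j$ and $k$ therefore have a nonnegative inner product. If $y_j=y_k$, the summed identity shows that they coincide. Hence $\|Y\|_{\mathrm F}\le\|Y\mathbf 1\|_2$. By symmetry, equal row sums imply $\|Y\|_{\mathrm F}\le\|Y^T\mathbf 1\|_2$.

In particular, $Y\mapsto(Y\mathbf 1,Y^T\mathbf 1)$ is injective on the $(2n-1)$-dimensional space of matrices of the stated form. It is therefore onto the space of pairs $(f,g)$ with $\mathbf 1^Tf=\mathbf 1^Tg$. So a general $Y$, with sums $(f,g)$, splits into two matrices of this form with sums $(f,g-Mg)$ and $(0,Mg)$. The first has equal column sums and the second has equal row sums. The triangle inequality finishes the proof. ∎

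**Theorem A.2.** *Let $C$ be a Cauchy matrix, and let $A=C+E$ have the same entrywise signs as $C$. Exactly one Cauchy matrix $\widehat C$ has these signs and the same row and column sums as $A$. It satisfies*

$$\|\widehat C-C\|_{\mathrm F}\le\|E\mathbf 1\|_2+\|ME^T\mathbf 1\|_2\le\sqrt{2n}\,\|E\|_{\mathrm F}.$$

*Proof.* Minimize $\sum_{i,j}(A_{ij}X_{ij}-\log|X_{ij}|)$ over the matrices $X\in\mathcal D$ with the given signs. These form a nonempty, relatively open convex set. Each term is strictly convex, is bounded below, and tends to infinity as $|X_{ij}|$ tends to zero or infinity. There is thus exactly one critical point. It is characterized by $A-X^{[-1]}\perp\mathcal D$, which says that $X^{[-1]}$ has the row and column sums of $A$.

Apply this to $C+sE$ for $0\le s\le1$. The Hessian is positive definite, so the minimizer $X(s)$ is continuously differentiable by the implicit function theorem. The path $X(s)^{[-1]}$ joins $C$ to $\widehat C$. Its derivative has entries $-X'_{ij}(s)/X_{ij}(s)^2$ and has the row and column sums of $E$. Applying Lemma A.1 to this derivative and integrating proves the first inequality.

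The second follows from the Cauchy–Schwarz inequality and

$$n\|E\|_{\mathrm F}^2=\|E\mathbf 1\|_2^2+n\|EM\|_{\mathrm F}^2\ge\|E\mathbf 1\|_2^2+\|ME^T\mathbf 1\|_2^2. \qquad ∎$$

Suppose that the $E_{ij}$ are independent, have mean zero, and satisfy $|E_{ij}|\le\delta|C_{ij}|$, as in [3, Example 1]. Then $\|E\mathbf 1\|_2^2$ and $\|E^T\mathbf 1\|_2^2$ have expectation at most $\delta^2\|C\|_{\mathrm F}^2$. Hence $\mathbb E\|\widehat C-C\|_{\mathrm F}\le2\delta\|C\|_{\mathrm F}$, for all $n$ and all Cauchy points.

For arbitrary sign-preserving errors, the case $k=2$ of the next result shows that no deterministic method with two products improves the constant $\sqrt{2n}$ by more than a factor of 2.

**Proposition A.3.** *Suppose that a deterministic algorithm is given the signs and makes $k\ge1$ adaptively chosen products with $A$ or $A^T$. If it guarantees $\|\widehat C-C\|_{\mathrm F}\le K\|A-C\|_{\mathrm F}$ for all pairs $C,A$ as in Theorem A.2, then $K\ge\sqrt{n/k}$.*

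*Proof.* On an exact Cauchy matrix $C_0$ the algorithm must return $C_0$. Let $P$ and $R$ be the orthogonal projectors onto the spans of the vectors it multiplies by $C_0^T$ and $C_0$, respectively. For small $\tau>0$, put

$$C=(1+\tau)C_0,\qquad A=C_0+\tau(I-P)C_0(I-R).$$

The matrix $A$ has the same signs as $C_0$ and gives the same answers, so the output is again $C_0$. Moreover,

$$\|A-C\|_{\mathrm F}^2=\tau^2\big(\|PC_0\|_{\mathrm F}^2+\|(I-P)C_0R\|_{\mathrm F}^2\big)\le\tau^2k\|C_0\|_2^2 .$$

Hence $K\ge\|C_0\|_{\mathrm F}/(\sqrt k\,\|C_0\|_2)$. Choose $x_i=iL+1$ and $y_j=jL$, and let $L\to\infty$. Then $C_0\to I$, which gives the claim. ∎
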